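# Transient Delay of Short Messages in Multi-Hop Fading Networks: Constant-Factor Bounds and Tracy–Widom Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the delay of a finite message on a route of $N$ fluid queues with a known initial backlog. Arrivals are deterministic, there is no further cross traffic, and link capacities are independent across links and slots. Let $L$ be the number of bits in the message and the backlog together, and let $\nu$ be the number of channel uses per slot.

For Rayleigh fading at Shannon capacity, we prove that the delay violation probability lies between $\Psi$ and $2^{L/\nu}\Psi$, where $\Psi$ is given by an explicit finite determinant. The factor does not depend on the number of hops, the link SNRs or the deadline. For a fixed amount of data and identical links, the delay grows like $\sqrt N$ with an explicit constant, which the Wireless Transient Bound of Champati, Al-Zubaidy and Gross overestimates by a factor of at least $e/2$. If, moreover, the backlog is spread evenly, the delay has a Tracy–Widom limit. The limit is of GUE type when the backlog is smaller than the message and of GOE type when it is larger.

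The constant-factor bounds and limit laws extend to capacity laws whose hazard rate is positive and Lipschitz on $[0,L]$. Under an analogous condition for diversity order $m\ge1$, the delay of a fixed amount of data grows like $N^{1/(m+1)}$.

**Index Terms:** Transient analysis; fading channels; stochastic network calculus; longest increasing subsequence; Tracy–Widom distribution.

## I. Introduction

A control application needs to know whether a particular message will meet its deadline. The answer depends on the data already queued along the route and on the fading during the next few slots, so a steady-state delay distribution does not provide it.

Champati, Al-Zubaidy and Gross [1] formulated this problem and derived the Wireless Transient Bound (WTB) from a union bound and a moment bound. In their simulations WTB has about the right slope and is about one order of magnitude too large on one or two hops. The gap is wider on three hops, and they expect it to keep growing. This leaves two questions. Is there a formula whose accuracy does not deteriorate with the number of hops? And how does the true delay depend on the route and on the location of the backlog?

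Most work on multi-hop delay concerns stationary traffic. Delay bounds for independent fading links grow linearly in $N$ [2], and dependent service can produce growth of order $N\log N$ [3]. Ciucu and Mehri [4] obtain sharper stationary tail bounds for tandems. Fan et al. [5] refine tail bounds for a single queue and leave tandems open.

Exact results are available for exponential and geometric service. They include the theory of tandem stores [6], determinantal transition kernels [7], and Tracy–Widom limits for random words [8] and for batch latency [9]. The capacity $\log(1+\mathrm{SNR})$ of a Rayleigh link is not among these solvable laws. For general laws, Bodineau and Martin [10] prove Tracy–Widom limits in thin rectangles by Brownian approximation; see also [11]. In our setting, their regime has far more slots than hops, and the mean and variance of the capacity determine the answer. A short message on a long route is the opposite regime. There, as we show, the answer is determined by the density of the capacity at zero, that is, by the frequency of deep fades.

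Our contributions concern the model of [1], with links that may have different laws.

1. For Rayleigh fading, we determine the violation probability within a factor $2^{L/\nu}$ for every route, backlog, arrival sequence and deadline (Theorems 1 and 2). Similar bounds hold for other fading laws under the hazard condition (2) below. Theorem 3 gives a second comparison, whose error depends on the required data rate in place of $L$.
2. On long routes carrying little data, in the sense of (10), the delay behaves like the longest increasing chain of Poisson points under a staircase drawn from the backlog. This gives the typical delay and the exact tail exponent for any placement of the backlog (Theorem 4).
3. For identical links, an evenly spread backlog and at most about $N^{1/5}$ bits, we identify the limit law on both sides of a phase transition (Theorem 5).
4. For a bounded amount of data, we find the growth law at every diversity order $m\ge1$ (Theorem 6).

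The row operations behind Theorem 1 follow Warren [12] and Johansson [13]. The link between exponential particle systems and increasing chains is classical [14], and we use the known limit laws for such chains. The main new step is the comparison of non-solvable fading networks with a solvable one, uniformly in $N$.

Section II describes the model, and Section III collects the tools. Section IV proves the non-asymptotic bounds. Section V treats long routes, and Section VI concludes. Longer proofs are in the Appendix.

## II. Network Model

### A. Queuing Model

Slots are numbered $i=1,2,\dots$. The deterministic cumulative arrivals are $A(i)$, with $A(0)=0$. Link $n\in\{1,\dots,N\}$ starts with backlog $x_n\ge0$ and can serve $s_{n,i}$ bits in slot $i$. The $s_{n,i}$ are independent, and their law depends only on $n$. Service is fluid, work-conserving and first-come first-served. With $D_0=A$ and $D_n(0)=0$, the cumulative departures satisfy

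$$D_n(i)=\min\{D_n(i-1)+s_{n,i},\;D_{n-1}(i)+x_n\}.\tag{1}$$

As in [1], data may cross several links in one slot. If the relays start empty and each holds its input for one slot, the delivery time is shifted in law by $N-1$. The sublinear delays found below are then the excess over this fixed latency.

Fix $t\ge1$ with $A(t)>0$, and put

$$X_n=A(t)+x_1+\dots+x_n,\qquad L=X_N,\qquad y_i=(A(t)-A(i))^+ .$$

Thus $X_n$ bits must cross link $n$.

We say that the links have *diversity order* $m\ge1$ if $\mathbb P(s_{n,i}>y)=\exp(-\int_0^y\lambda_n)$ on $[0,L]$, where the hazard rates satisfy

$$e^{-\kappa y}\le\frac{\lambda_n(y)}{m\,h_n\,y^{m-1}}\le e^{\kappa y},\qquad 0<y\le L,\tag{2}$$

for some $h_n>0$ and $\kappa\ge0$. Nothing is assumed about capacities above $L$.

**Rayleigh block fading.** Here $s_{n,i}=\nu\log_2(1+\gamma_{n,i})$, where $\gamma_{n,i}$ is exponential with mean $\bar\gamma_n$. For all $y\ge0$,

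$$\lambda_n(y)=h_ne^{\kappa y},\qquad \kappa=\frac{\ln2}{\nu},\qquad h_n=\frac{\kappa}{\bar\gamma_n}.\tag{3}$$

So (2) holds with $m=1$. For a given $L$ and a suitable $\kappa$, Rician fading also satisfies (2) with $m=1$, and Nakagami-$m$ fading satisfies it with its own $m\ge1$.

### B. Problem Statement

The virtual delay is $W(t)=\min\{w\ge0:D_N(t+w)\ge L\}$. We seek two-sided estimates of $\mathbb P(W(t)>w)$. Throughout,

$$\tau=t+w,\qquad \Lambda_n=h_n+\dots+h_N,\qquad h_{\max}=\max_nh_n .$$

The *reference network* has the same arrivals and backlog, and its hazard rates are exactly $mh_ny^{m-1}$. Its violation probability is denoted by $\Psi(\mathbf h)$. For $m=1$, its capacities are exponential with rates $h_n$.

## III. Methodology and Existing Results

### A. Equivalent Model

Let $z_{n,i}=(X_n-D_n(i))^+$ be the data that has yet to cross link $n$. By (1),

$$z_{n,i}=\max\{z_{n-1,i},\;z_{n,i-1}-s_{n,i}\},\qquad z_{n,0}=X_n,\quad z_{0,i}=y_i.\tag{4}$$

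These quantities are nondecreasing in $n$ and nonincreasing in $i$. The deadline is violated exactly when $z_{N,\tau}>0$.

A *path* chooses one link in each of a run of consecutive slots, with nondecreasing link indices. Its *weight* is the sum of the chosen capacities. Let $G_{n,u}$ be the least weight of a path that uses slots $u+1,\dots,\tau$ and links in $\{n,\dots,N\}$.

**Lemma 1.** *$W(t)>w$ if and only if $G_{n,0}<X_n$ for some $n$, or $G_{1,u}<y_u$ for some $1\le u<t$.*

*Proof.* Iterate (4) until one of the two indices is zero. Since $X_n$ is nondecreasing, $z_{N,\tau}$ is the maximum of the numbers $X_n-G_{n,0}$ and $y_u-G_{1,u}$, $1\le u\le\tau$. Finally, $y_u=0$ for $u\ge t$. ∎

A path that realizes one of these inequalities is called *violating*. Its weight is less than $L$.

### B. Longest Increasing Chains

For a planar region $\mathcal D$, let $\ell(\mathcal D)$ be the largest number of points of a unit-rate Poisson process in $\mathcal D$ that increase in both coordinates. For a rectangle of area $M$ we write $\ell_M$. Let $\chi_2$ and $\chi_1$ have the GUE and GOE Tracy–Widom laws. We use three results, each as $M\to\infty$.

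**(R1)** [16] $(\ell_M-2\sqrt M)/M^{1/6}\Rightarrow\chi_2$.

**(R2)** [17, Thm. 3.2] Let $\mathcal D$ be a triangle of area $2M$ bounded by the positive axes and a line. Then $(\ell(\mathcal D)-2\sqrt M)/M^{1/6}\Rightarrow2^{-2/3}\chi_1$. This is (3.8) of [17] with $\beta=0$. Indeed, after rescaling the axes, reflection in the hypotenuse gives $4M+O_P(\sqrt M)$ points whose longest chain has length $2\ell(\mathcal D)$.

**(R3)** [18] For $x\ge2$, $M^{-1/2}\ln\mathbb P(\ell_M\ge x\sqrt M)\to-U(x)$, where

$$U(x)=2x\operatorname{arccosh}(x/2)-2\sqrt{x^2-4}.$$

Concatenating squares along a diagonal turns (R3) into the bound $\mathbb P(\ell_M\ge x\sqrt M)\le e^{-U(x)\sqrt M}$ for every $M$. Also $U(2+d)\ge c\min\{d,d^{3/2}\}$ for an absolute $c>0$. Hence

$$\mathbb P\big(\ell_{M'}\ge2\sqrt{M'}+\xi M^{1/6}\big)\le e^{-c\xi}\qquad(M'\le M,\ M\ge1,\ \xi\ge1).\tag{5}$$

Finally, let $\mathcal D'$ be $\mathcal D$ stretched by a factor $1+\omega$ in one coordinate. Stretching is equivalent to raising the intensity, and it is undone by deleting each point with probability $\omega/(1+\omega)$. Under this coupling, Markov's inequality applied to a chain of $j$ points gives

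$$\mathbb P\big(\ell(\mathcal D')\ge j,\ \ell(\mathcal D)<j-d\big)\le\omega j/d.\tag{6}$$

## IV. Transient Analysis

### A. The Reference Network

Define operators on polynomials, and polynomials $p_j$, by

$$(\mathcal H_nf)(y)=f(y)+h_n\int_y^{X_n}f(z)\,dz,\qquad p_j=\mathcal H_1\mathcal H_2\cdots\mathcal H_N\,\frac{y^{j-1}}{(j-1)!}.$$

**Theorem 1.** *For $m=1$ and every backlog, arrival sequence and deadline,*

$$\Psi(\mathbf h)=1-e^{-\sum_nh_nX_n}\,\det\Big[p_j^{(i-1)}(y_i)\Big]_{i,j=1}^{\tau-1},\tag{7}$$

*where superscripts denote derivatives and an empty determinant equals one.*

*Proof.* Put $k=\tau-1$. The vector $(z_{n,1},\dots,z_{n,\tau})$ is a Markov chain in $n$. The deadline is met exactly when its last coordinate stays at zero. Let $\varphi_n(v_1,\dots,v_k)$ be the probability of this, given that the state at link $n$ is $(v_1,\dots,v_k,0)$. Then $\varphi_N=1$ and $1-\Psi=\varphi_0(y_1,\dots,y_k)$.

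Let $\mu_a^b$ be a unit mass at $a$ plus $h_n$ times Lebesgue measure on $(a,b]$. By (4), given $z_{n-1,i}=a$ and $z_{n,i-1}=b$, the law of $z_{n,i}$ is $e^{-h_n(b-z)}\mu_a^b(dz)$. When the last coordinate is zero, the exponential factors telescope. Thus

$$\varphi_{n-1}(v)=e^{-h_nX_n}\int\mu_{v_1}^{X_n}(dz_1)\int\mu_{v_2}^{z_1}(dz_2)\cdots\int\mu_{v_k}^{z_{k-1}}(dz_k)\,\varphi_n(z).$$

Suppose that $\varphi_n(z)$ is a constant times the determinant whose $i$th row is $f^{(i-1)}(z_i)$, for a row vector $f$ of polynomials. Integration over $z_k$ turns row $k$ into

$$f^{(k-1)}(v_k)-h_nf^{(k-2)}(v_k)+h_nf^{(k-2)}(z_{k-1}).$$

The last term is a multiple of row $k-1$ and can be dropped. Since $(\mathcal H_nf)'=f'-h_nf$, what remains is $(\mathcal H_nf)^{(k-1)}(v_k)$.

Now only row $k-1$ depends on $z_{k-1}$, so the argument can be repeated. The final integration turns row 1 into $(\mathcal H_nf)(v_1)$. Each link therefore replaces $f$ by $\mathcal H_nf$ and contributes a factor $e^{-h_nX_n}$.

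The induction starts at $n=N$ with $f_j(y)=y^{j-1}/(j-1)!$, for which the matrix is triangular with unit diagonal. ∎

With a single burst and empty relays, (7) describes the longest weakly increasing subsequence of a Poissonized random word, studied in [8]. In general, the backlog enters through the limits of integration, and the arrivals enter through the evaluation points.

### B. Constant-Factor Bounds for Fading Links

**Theorem 2.** *Under (2), for every $N$, backlog, arrival sequence and deadline,*

$$e^{-\kappa L}\,\Psi(\mathbf h)\le\mathbb P(W(t)>w)\le e^{\kappa L}\,\Psi(\mathbf h).$$

*For Rayleigh fading with arbitrary mean SNRs, and with $\Psi$ given by (3) and (7),*

$$\Psi(\mathbf h)\le\mathbb P(W(t)>w)\le2^{L/\nu}\,\Psi(\mathbf h).\tag{8}$$

*Proof.* Consider two networks whose hazard rates satisfy $\lambda'_n(y)\ge e^{-\kappa y}\lambda_n(y)$ on $(0,L]$. We show that their violation probabilities satisfy $p'\ge e^{-\kappa L}p$.

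By Lemma 1, only the values $\min\{s_{n,i},L\}$ matter. Realize each as the lowest point of an independent Poisson process on $[0,L)$ with intensity $\lambda_n$, or as $L$ if there is no point. Keep a point at height $y$ with probability $e^{-\kappa y}$. Then add independent points with intensity $\lambda'_n(y)-e^{-\kappa y}\lambda_n(y)$. The resulting processes realize the second network.

If the first network has a violating path, choose one by a fixed rule. Its points lie in different slots and their heights sum to less than $L$. Conditionally on the first network, they are therefore all kept with probability at least $e^{-\kappa L}$. When they are, the same path is violating in the second network. This proves the claim.

Applying the claim in both directions gives the first statement. For Rayleigh fading $\lambda_n\ge h_n$, so for the lower bound the claim applies with $\kappa=0$. ∎

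Only one violating path has to survive the thinning. This is why the number of paths does not appear in the bounds.

The factor in (8) cannot be reduced. Take $N=t=1$ and let $\tau\to\infty$. Conditionally on a violation in the reference network, $\sum_is_{1,i}\to L$ and $\max_is_{1,i}\to0$ in probability. The likelihood ratio of the Rayleigh network is

$$\prod_i\exp\Big(\kappa s_{1,i}-\frac{e^{\kappa s_{1,i}}-1-\kappa s_{1,i}}{\bar\gamma_1}\Big).$$

On the violation event it is at most $e^{\kappa L}$, and it converges to $e^{\kappa L}$ in conditional probability.

### C. Bounds in Terms of the Required Rate

A factor $e^{\kappa L}$ is too coarse to identify a limit law. The next comparison depends instead on

$$r=\max\Big\{\frac L\tau,\ \max_{1\le u<t}\frac{y_u}{\tau-u}\Big\},$$

the smallest constant link rate that meets the deadline. It rests on the fact that capacities much larger than $r$ are of almost no use.

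**Lemma 2.** *Consider $K$ exponential links with arbitrary rates, over $k$ slots. Let $G$ be the least path weight. Let $G^g$ be the least path weight after every capacity $s$ is replaced by $\min\{s,g\}$. If $y>0$, $0<\eta<1$ and $g\ge4000\,(y/k)\ln(4Kk/\eta)$, then*

$$\mathbb P\big(G^g<\min\{y,G\}\big)\le\eta .$$

*Proof.* See Appendix A. ∎

**Theorem 3.** *Assume (2) with $m=1$. For $0<\eta<1$, let $g=\min\{L,\ 8000\,r\ln(2N\tau/\eta)\}$. Then*

$$\Psi(e^{-\kappa g}\mathbf h)-\eta\le\mathbb P(W(t)>w)\le\Psi(e^{\kappa g}\mathbf h)+\eta.$$

*Proof.* Let $s^\pm_{n,i}$ be exponential with rates $e^{\pm\kappa g}h_n$. By (2), the quantile coupling gives

$$\min\{s^+_{n,i},g\}\le\min\{s_{n,i},g\}\le\min\{s^-_{n,i},g\}.$$

Lemma 1 lists at most $N\tau$ conditions of the form $G<y$, and each has $y/k\le r$. Apply Lemma 2 to each of them with $\eta/(N\tau)$ in place of $\eta$. In either exponential network, with probability at least $1-\eta$, all the conditions then satisfy $G^g\ge\min\{y,G\}$. If $g=L$, this holds surely.

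Suppose that this event occurs for $s^+$ and that the true network violates the deadline. Then $G^g<y$ for one of the conditions in the $s^+$ network, and hence $G<y$. This gives the upper bound.

Suppose that the event occurs for $s^-$ and that $G<y$ there. Then $G^g=G$, so all capacities on an optimal path are almost surely below $g$. The true capacities on that path are no larger, so it is violating in the true network. This gives the lower bound. ∎

For Rayleigh fading, multiplying $\mathbf h$ by a constant divides every mean SNR by that constant. A power allocation with $\Psi\le\varepsilon-\eta$ therefore meets the target $\varepsilon$ once all powers are multiplied by $e^{\kappa g}$. By (8), an allocation with $\Psi>\varepsilon$ misses it. The constant 8000 is not optimized, and we use Theorem 3 for asymptotics.

### D. Complexity and Delayed Backlog Information

The polynomials in (7) have degree below $N+\tau$, so applying one operator takes $O(N+\tau)$ arithmetic operations. Forming and evaluating the determinant takes $O(\tau(N+\tau)^2)$ operations in total. No parameter has to be optimized.

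Suppose that the backlog was measured $d$ slots ago and the arrivals since then are known. As observed in [1], one can move the time origin to the measurement. Theorems 1–3 then apply, with the intervening arrivals included in $A$.

## V. Asymptotic Analysis

### A. The Backlog Staircase

For $c\ge0$, define

$$\mathcal D_c=\bigcup_{n=1}^N(0,\Lambda_n+c]\times(0,X_n),\qquad M=\max_n\Lambda_nX_n .$$

Thus $M$ is the area of the largest rectangle under the staircase $\mathcal D_0$.

Let $T$ be the delivery time when all $A(t)$ bits are available in the first slot. By Lemma 1, $T>\tau$ exactly when $G_{n,0}<X_n$ for some $n$. Moreover,

$$\mathbb P(T>t+w)\le\mathbb P(W(t)>w)\le\mathbb P(T>w).\tag{9}$$

The first inequality is immediate from Lemma 1. For the second, keep only the last $w$ slots of a violating path.

**Lemma 3.** *In the reference network with $m=1$,*

$$\mathbb P(\ell(\mathcal D_0)\ge\tau)\le\mathbb P(T>\tau)\le\mathbb P(\ell(\mathcal D_{\tau h_{\max}})\ge\tau).$$

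*Proof.* See Appendix B. ∎

**Theorem 4.** *Consider a sequence of networks that satisfy (2) with $m=1$ and with $\kappa$ and $h_{\max}$ bounded. Suppose that*

$$M\to\infty,\qquad\Delta:=t+(1+L)\ln(2NM)=o(\sqrt M).\tag{10}$$

*(a) If $b/\Delta\to\infty$, then uniformly in $w$,*

$$\mathbb P(\ell(\mathcal D_0)>w+b)-o(1)\le\mathbb P(W(t)>w)\le\mathbb P(\ell(\mathcal D_0)>w-b)+o(1).$$

*(b) $W(t)/(2\sqrt M)\to1$ in probability.*

*(c) For fixed $x>2$, $\ \ln\mathbb P(W(t)>x\sqrt M)=-(U(x)+o(1))\sqrt M$.*

*Proof.* Every chain in $\mathcal D_0$ lies in one of its $N$ rectangles. Since $\ln N=o(\sqrt M)$, (R1) and (R3) give $\ell(\mathcal D_0)/\sqrt M\to2$ in probability.

For (a), we may assume $b=o(\sqrt M)$. Let $\sqrt M\le\tau\le3\sqrt M$, and apply Theorem 3 to $T$ with $\eta=1/M$. Here $r=L/\tau$, so $\kappa g=O(\Delta/\sqrt M)$. By Lemma 3, $\mathbb P(T>\tau)$ is at most $1/M$ plus the probability of a chain of $\tau$ points in

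$$\bigcup_n\big(0,\,e^{\kappa g}(\Lambda_n+\tau h_{\max})\big]\times(0,X_n).$$

The rectangles with $\Lambda_n<M/(10L)$ fit into a single rectangle of area $(1+o(1))M/10$. By (R1), it contains such a chain with probability $o(1)$. The other rectangles fit into $\mathcal D_0$ stretched by $1+O(\Delta/\sqrt M)$. Hence (6) yields

$$\mathbb P(T>\tau)\le\mathbb P(\ell(\mathcal D_0)\ge\tau-b/2)+o(1).$$

In the other direction, Theorem 3 and Lemma 3 lead to $\mathcal D_0$ compressed by $e^{-\kappa g}$. Another use of (6) gives

$$\mathbb P(T>\tau)\ge\mathbb P(\ell(\mathcal D_0)\ge\tau+b/2)-o(1).$$

Both estimates extend to all $\tau$ by monotonicity, because $\ell(\mathcal D_0)/\sqrt M\to2$. Since $t=o(b)$, (9) gives (a), and (b) follows.

For (c), Theorem 2 and Lemma 3 give

$$e^{-\kappa L}\,\mathbb P(\ell_M\ge\tau)\le\mathbb P(T>\tau)\le e^{\kappa L}N\,\mathbb P(\ell_{M+\tau h_{\max}L}\ge\tau).$$

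Now use (R3), the continuity of $U$, (9) and (10). ∎

For Rayleigh fading, part (b) reads

$$W(t)\sim2\,\max_n\sqrt{\frac{X_n\ln2}{\nu}\sum_{k=n}^N\frac1{\bar\gamma_k}}\,.$$

To first order, the delay is set by a single link. It is the one that maximizes the data it must carry times the sum of the inverse SNRs from there to the destination.

### B. A Phase Transition in the Initial Backlog

We now take the base configuration of the experiments in [1], in which a total backlog $B$ is spread evenly over the route.

**Theorem 5.** *Assume (2) with $m=1$, $h_n=h$ and $x_n=B/N$. Write $A=A(t)$. Keep $h$, $\kappa$, $t$ and $B/A$ fixed, and let $N\to\infty$ with $\varepsilon\le A\le N^{1/5-\varepsilon}$ for some fixed $\varepsilon>0$.*

*(a) If $B<A$, then with $M_*=hNA$,*

$$\frac{W(t)-2\sqrt{M_*}}{M_*^{1/6}}\Rightarrow\chi_2 .$$

*(b) If $B>A$, then with $M_*=hN(A+B)^2/(4B)$,*

$$\frac{W(t)-2\sqrt{M_*}}{M_*^{1/6}}\Rightarrow2^{-2/3}\chi_1 .$$

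*Proof.* See Appendix C. ∎

An evenly spread backlog that is smaller than the message thus changes neither the leading term nor the fluctuation law. A larger one changes both.

### C. Comparison with WTB

**Corollary 1.** *Consider identical Rayleigh links under the hypotheses of Theorem 4, and let $\tau\sim x\sqrt M$ with $x>0$ fixed. Then WTB is at least $\exp\big(-(2x\ln(x/e)+o(1))\sqrt M\big)$. In particular, it eventually exceeds one if $x<e$, although the true violation probability tends to zero for every $x>2$.*

*Proof.* Let $n$ attain $M$, and let $V(\theta)=\mathbb Ee^{-\theta s_{1,1}}$. WTB [1, Thm. 4] is the infimum over $\theta>0$ of a sum of positive terms. One of them is

$$\binom{N-n+\tau-1}{\tau-1}e^{\theta X_n}V(\theta)^\tau .$$

By (3), $V(\theta)\ge h/(h+\theta)$. Minimizing over $h+\theta$ gives $e^{\theta X_n}V(\theta)^\tau\ge e^{-hL}(ehX_n/\tau)^\tau$. The binomial coefficient is at least $(N-n+1)^{\tau-1}/(\tau-1)!$, and $(\tau-1)!\le e(\tau/e)^\tau$. The term is therefore at least $e^{-hL-1}N^{-1}(e^2M/\tau^2)^\tau$. The claim follows from (10). ∎

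The difference $U(x)-2x\ln(x/e)$ is positive and decreases to zero as $x\to\infty$. So at $\tau\sim x\sqrt M$ with $x>2$, WTB is too large by a factor that is at least exponential in $\sqrt M$. This confirms the growth of the gap anticipated in [1].

### D. Higher Diversity Orders

**Theorem 6.** *For each $m\ge1$ there is a constant $c_m\in(0,\infty)$, with $c_1=2$, for which the following holds. Consider a sequence of networks that satisfy (2), with $\kappa$, $h_{\max}$, $t$, $L$ and $1/A(t)$ bounded. If $M_m=\max_n\Lambda_nX_n^m\to\infty$, then*

$$W(t)\big/M_m^{1/(m+1)}\to c_m\quad\text{in probability.}$$

*Proof.* See Appendix D. ∎

## VI. Conclusions

For independent fading links of diversity order one, a single determinant gives the transient violation probability within a factor that does not depend on the length of the route. On long routes carrying little data, the delay is that of a longest increasing chain under the backlog staircase. This yields its typical value, its tail exponent and, for an evenly spread backlog, its limit law.

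The factor $2^{L/\nu}$ is useful only when $L$ is at most a few times $\nu$. The asymptotic results rely on the fluid model, in which data can be divided arbitrarily finely. We have not treated the critical case $B=A$, messages of size proportional to $N$, correlated fading, or the values of $c_m$ for $m>1$.

## Appendix

### A. Proof of Lemma 2

Let $h_1,\dots,h_K$ be the rates, and put

$$\Lambda=\sum_nh_n,\qquad b=\ln(4Kk/\eta),\qquad\theta=k/y.$$

If $k\le4000b$, then $g\ge y$. A path of capped weight below $y$ then contains no capped capacity, so the event is empty. Assume from now on that $k>4000b$. In particular, $e^{-0.9k}\le\eta/4$.

**Case 1: $h_{\max}\le\theta/100$ and $\Lambda\le\theta k/100$.** Let $v_n=\mathbb Ee^{-\theta\min\{s_{n,1},g\}}$. Then

$$v_n\le h_n/\theta+e^{-\theta g}\le h_n/\theta+1/(100K).$$

So $e^3v_n\le1/2$ and $\sum_nv_n\le(k+1)/100$. The union and moment bounds give

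$$\mathbb P(G^g<y)\le e^k\sum_{n_1\le\dots\le n_k}\prod_iv_{n_i}\le e^{-2k}\prod_n(1-e^3v_n)^{-1}\le e^{-2k+2e^3(k+1)/100}\le e^{-k}\le\eta.$$

**Case 2: all remaining rates.** Put $\beta=\theta/1000$, so that $h_{\max}>10\beta$ or $\Lambda>10\beta k$. We construct an input for which the tandem delivers $G$ bits while no link sends more than $g$ bits in any slot. Comparison with a stationary system is a standard device; see [15]. Write $\mathrm{Exp}(\alpha)$ for the exponential law of rate $\alpha$. We need three facts.

*(i) Monotonicity.* A link with content $q$, input $a$ and capacity $s$ sends $\min\{q+a,s\}$ and keeps $(q+a-s)^+$. Every per-slot output is therefore nondecreasing in the initial contents and in the per-slot inputs.

*(ii) Burke property* [6]. Let $s\sim\mathrm{Exp}(h)$, $a\sim\mathrm{Exp}(\alpha)$ and $q$ be independent, with $h<\alpha$ and $\mathbb P(q>z)=(h/\alpha)e^{-(\alpha-h)z}$. Then $q+a\sim\mathrm{Exp}(\alpha-h)$. Hence the output is $\mathrm{Exp}(\alpha)$ and is independent of the new content, which has the law of $q$. With this initial content, i.i.d. $\mathrm{Exp}(\alpha)$ inputs thus give i.i.d. $\mathrm{Exp}(\alpha)$ outputs.

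*(iii) Domination.* Suppose that the inputs of an initially empty link are bounded by i.i.d. $\mathrm{Exp}(\alpha)$ variables independent of its capacities. Then its outputs are also bounded by i.i.d. $\mathrm{Exp}(\alpha)$ variables, independent of the downstream capacities. For $h<\alpha$ this follows from (i) and (ii). For $h\ge\alpha$, the variables $(h/\alpha)s_i$ bound the outputs whatever the inputs are.

*Step 1.* Consider an empty tandem with an infinite supply at its first link. We claim that, except with probability $\eta/2$, its first $k$ outputs are bounded by i.i.d. $\mathrm{Exp}(\beta)$ variables.

If some $h_n\ge\beta$, apply (iii) from link $n$ onwards. Otherwise $\Lambda>10\beta k$. Give the links independent initial contents $q_n$ as in (ii), and feed the tandem with i.i.d. $\mathrm{Exp}(\beta)$ inputs. Its outputs $o_i$ are i.i.d. $\mathrm{Exp}(\beta)$. Since $\mathbb Ee^{-\beta q_n}\le1-h_n/(2\beta)$, Chernoff bounds give

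$$\mathbb P\Big(\sum_{i\le k}o_i\ge\frac{3k}\beta\Big)\le(3e^{-2})^k\le\frac\eta4,\qquad\mathbb P\Big(\sum_nq_n\le\frac{3k}\beta\Big)\le e^{3k-\Lambda/(2\beta)}\le\frac\eta4 .$$

Outside these events, only initial contents have left the tandem by slot $k$. Data queued behind them do not affect their progress, so an infinite supply produces the same first $k$ outputs. By (i), removing the initial contents can only reduce each output. This proves the claim.

*Step 2.* Let $G_u$ be the least path weight on slots $u+1,\dots,k$, so that $G_0=G$ and $G_k=0$. Reverse the order of both slots and links. The increments $G_{u-1}-G_u$ are then the per-slot outputs of a tandem as in Step 1. Except with probability $\eta/2$, they are bounded by i.i.d. $\mathrm{Exp}(\beta)$ variables $o'_u$.

Let $a_1,\dots,a_k$ be i.i.d. $\mathrm{Exp}(\beta/2)$ and independent of everything else. Put $g_0=2b/\beta$. The process $\exp\big(\frac\beta2\sum_{i\le u}(o'_i-a_i)\big)$ is a martingale with mean one. By the maximal inequality, except with further probability $e^{-b}\le\eta/4$,

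$$G\le g_0+a_1+\dots+a_u+G_u\qquad(1\le u\le k).\tag{11}$$

*Step 3.* Feed the original, empty tandem with the inputs $a_i$. By (iii), all $Kk$ per-slot transfers are at most $g_0$, except with probability $Kke^{-b}=\eta/4$.

Now add $g_0$ to the first input. By (1), each cumulative output increases by an amount in $[0,g_0]$. Every transfer is therefore at most $2g_0=4000b/\theta\le g$. Iterating (1) and using (11), the amount delivered in $k$ slots is

$$\min\Big\{G,\ \min_{1\le u\le k}(g_0+a_1+\dots+a_u+G_u)\Big\}=G.$$

Capping the capacities at $g$ does not change this run, and the capped tandem delivers at most $G^g$. Hence $G\le G^g$ with probability at least $1-\eta$. ∎

### B. Proof of Lemma 3

The first part of the argument holds for every $m$ and is used again in Appendix D.

For each slot $i$, take an independent Poisson process $\mathcal P_i$ of points $(a,s)\in(0,\infty)^2$ with intensity $ms^{m-1}\,da\,ds$. Define

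$$\Gamma_\tau(\Lambda)=\inf\Big\{\sum_{i=1}^\tau s_i:\ (a_i,s_i)\in\mathcal P_i,\ \Lambda\ge a_1>\dots>a_\tau\Big\}.$$

Let $I_n=(\Lambda_{n+1},\Lambda_n]$, with $\Lambda_{N+1}=0$. Taking $s_{n,i}$ to be the lowest height in $\mathcal P_i$ above $I_n$ realizes the reference network. Every admissible sequence of points gives a path of no larger weight. Thus

$$G_{n,0}\le\Gamma_\tau(\Lambda_n)\quad\text{for all }n.\tag{12}$$

A second realization uses the intervals $I_n+(\tau-i)h_{\max}$ in slot $i$; a similar shear appears in [19]. The points of any path now have strictly decreasing abscissae. In this realization,

$$G_{n,0}\ge\Gamma_\tau(\Lambda_n+\tau h_{\max})\quad\text{for all }n.\tag{13}$$

It remains to show, for $m=1$, that

$$\mathbb P\big(\Gamma_\tau(\Lambda_n+c)<X_n\text{ for some }n\big)=\mathbb P(\ell(\mathcal D_c)\ge\tau).\tag{14}$$

Replacing $h_N$ by $h_N+c$, we may assume $c=0$.

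Take one unit-rate Poisson process in the quadrant, and let $\Pi_n$ be the set of heights of its points above $I_n$. Run (4) with $y_i=0$ for $i\ge1$. Replace $z_{n,i-1}-s_{n,i}$ by the largest point of $\Pi_n$ strictly below $z_{n,i-1}$, or by zero if there is none. This explores $\Pi_n$ downwards and stops at $z_{n,i}$. By the strong Markov property, the law of the array is unchanged.

Consider sequences of $i$ points of $\mathcal D_0$ with decreasing heights and with nondecreasing interval indices, all at most $n$. By induction, $z_{n,i}$ is the largest final height of such a sequence, or zero if none exists. So $T>\tau$ exactly when such a sequence of $\tau$ points exists for $n=N$.

Now split each link into $J$ links of rate $h_n/J$, with its backlog in the first. Neither side of (14) changes. In each of the two unsheared constructions, only finitely many points have abscissa at most $\Lambda_1$ and height below $L$. Almost surely, they lie above distinct intervals for all large $J$.

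As $J\to\infty$, the probability of $\{T>\tau\}$ in the split network therefore converges to the left side of (14) by the first construction. It converges to the right side by the second. This proves (14), and the lemma follows from (12) and (13). ∎

### C. Proof of Theorem 5

Both $M$ and $M_*$ are of order $NA$, and $\Delta=O(A\ln N)=o(M_*^{1/6})$. By Theorem 4(a), it suffices to prove the limits for $\ell(\mathcal D_0)$.

Put $\rho=B/A$, and divide the two coordinates by $hN$ and $A$. The intensity becomes $hNA$. The staircase contains the trapezoid

$$\mathcal T=\{0<u\le1,\ 0<z<1+\rho(1-u)\}$$

and lies in its vertical stretch by $1+\rho/N$. By (6), we may replace $\mathcal D_0$ by $\mathcal T$.

**The case $\rho>1$.** Extend $\mathcal T$ to a triangle by dropping the constraint $u\le1$. Its largest rectangle has mass $M_*$ and has its corner at $u=(1+\rho)/(2\rho)<1$. The part with $u>1$ is covered by a fixed number of rectangles anchored at the origin, each of mass at most $(1-c')M_*$ for some $c'>0$.

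By (R1), with probability tending to one, no longest chain of the triangle ends in that part. The triangle and $\mathcal T$ then have the same value of $\ell$, and (R2) applies.

**The case $\rho<1$.** The intensity is $M_*$. Put $\sigma=M_*^{1/6}$ and $\delta=M_*^{-1/3}$. Let $\ell(u,z)$ be the longest chain length in $(0,u]\times(0,z)$, and define

$$\chi(u,z)=\big(\ell(u,z)-2\sqrt{M_*uz}\big)/\sigma .$$

We first use the slow decorrelation argument of [20] to show that

$$\chi(u,z)-\chi(1,1)\to0\text{ in probability whenever }u,z=1+O(\delta).\tag{15}$$

Let $v=M_*^{-1/4}$. By (R1), the longest chain in $(1-v,u]\times(1-v,z)$ has length

$$\sqrt{M_*}\,(2v+u+z-2)+O(\sqrt{M_*}\,\delta^2/v)+o_P(\sigma)=2\sqrt{M_*uz}-2\sqrt{M_*}(1-v)+o_P(\sigma).$$

Concatenating chains gives $\chi(u,z)\ge\chi(1-v,1-v)-o_P(1)$. Both variables converge in law to $\chi_2$. Comparing the expectations of their arctangents shows that their difference tends to zero in probability. The same holds with $(1,1)$ in place of $(u,z)$, which proves (15).

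Fix $\zeta>0$. The rectangles

$$R_j=(0,1-j\zeta\delta]\times(0,1+\rho(j+1)\zeta\delta),\qquad0\le j<1/(\zeta\delta),$$

cover $\mathcal T$, so $\ell(1,1)\le\ell(\mathcal T)\le\max_j\ell(R_j)$. Their masses $|R_j|$ satisfy

$$2\sqrt{|R_j|}\le2\sqrt{M_*}+\zeta\big(\rho-(1-\rho)j\big)\sigma .$$

Fix a real $x$. By (5), for large $J$, the probability that $\ell(R_j)>2\sqrt{M_*}+x\sigma$ for some $j>J$ is at most

$$\sum_{j>J}e^{-c(x+\zeta((1-\rho)j-\rho))}.$$

This tends to zero as $J\to\infty$, uniformly in $N$. For fixed $J$, (15) gives $\max_{j\le J}\ell(R_j)\le\ell(1,1)+\zeta\sigma+o_P(\sigma)$.

Every limit point of $\mathbb P(\ell(\mathcal T)>2\sqrt{M_*}+x\sigma)$ therefore lies between $\mathbb P(\chi_2>x)$ and $\mathbb P(\chi_2>x-\zeta)$. Let $\zeta\to0$. ∎

### D. Proof of Theorem 6

We use $\Gamma_\tau$ from Appendix B. Sequences in consecutive blocks of slots and abscissae can be concatenated, and $\Gamma_1(1)$ is integrable. Kingman's subadditive ergodic theorem thus gives $\Gamma_\tau(\tau)/\tau\to\mu$ in probability, for a finite constant $\mu$ that depends only on $m$.

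Write $m!=\int_0^\infty ms^{m-1}e^{-s}ds$. By a moment bound with parameter $1/\varepsilon$, the expected number of admissible sequences of weight at most $\varepsilon\tau$ is at most

$$e^\tau\,\frac{\tau^\tau}{\tau!}\,(m!\,\varepsilon^m)^\tau\le(e^2m!\,\varepsilon^m)^\tau .$$

This tends to zero for small $\varepsilon$, so $\mu>0$.

The map $(a,s)\mapsto(a\tau/\Lambda,\ s(\Lambda/\tau)^{1/m})$ preserves the intensity. Hence, as $\tau\to\infty$ and for any choice of $\Lambda$,

$$\Gamma_\tau(\Lambda)=(\mu+o_P(1))\,(\tau^{m+1}/\Lambda)^{1/m}.\tag{16}$$

Put $c_m=\mu^{-m/(m+1)}$ and let $\tau\sim xc_mM_m^{1/(m+1)}$. By (9), it suffices to show that $\mathbb P(T>\tau)$ tends to zero for $x>1$ and to one for $0<x<1$.

**The case $x>1$.** Choose $1<q<x^{(m+1)/m}$. Divide the links into a bounded number of consecutive groups, within each of which $X_n$ varies by a factor of at most $q$. If $n$ is the first link of a group, then $\Lambda_n+\tau h_{\max}\le(1+o(1))M_m/X_n^m$.

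By (13) and (16), the reference network has $G_{n,0}\ge qX_n$ with probability tending to one. Since $G_{n,0}$ is nondecreasing in $n$, no link of the group then causes a violation. So $\Psi\to0$, and Theorem 2 gives $\mathbb P(T>\tau)\to0$.

**The case $x<1$.** Choose an integer $J$ with $x^{m+1}e^{\kappa L/J}<1$, and let $n$ attain $M_m$. Divide links $n,\dots,N$ into $J$ consecutive groups, each with parameter sum $(1+o(1))\Lambda_n/J$. Divide the slots into $J$ nearly equal blocks.

Consider the reference network with parameters $e^{-\kappa L/J}\mathbf h$. By (12) and (16), the $j$th group and the $j$th block contain a path of weight at most

$$(1+o_P(1))\,\big(x^{m+1}e^{\kappa L/J}\big)^{1/m}X_n/J .$$

With probability tending to one, all $J$ weights are below $X_n/J$. Every capacity on these paths is then below $L/J$. On $(0,L/J]$, the true hazard rates are at least those of this reference network. Under the quantile coupling, the true capacities on the paths are therefore no larger. The concatenated path is violating, so $\mathbb P(T>\tau)\to1$.

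Finally, Theorem 4(b) applied to identical links gives $c_1=2$. ∎
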